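# Fairness Reversal in Any Dimension: Strategic Agents and Leveling Down

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained to be group-fair can end up less fair than an accuracy-maximizing one once applicants misreport their features. Estornell, Das, Liu and Vorobeychik showed that, for thresholds on one feature and under single-crossing assumptions, this *fairness reversal* occurs exactly when the fair threshold is the higher one. We give necessary and sufficient conditions in every dimension, for a fixed norm cost. For linear classifiers on elliptical groups with Mahalanobis cost, reversal occurs if and only if the fair classifier *levels down*, meaning that it lowers the acceptance rate of the worse-off group. This criterion is valid precisely when the marginals are log-concave with all exponential moments finite. For Gaussian groups we settle the linear case under every norm, and we extend the criterion to unrestricted optimal classifiers with a small fairness weight. Without any parametric model, we derive an exact formula for the disparity after manipulation. In one dimension we remove the single-crossing assumptions.

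## 1 Introduction

Lenders, schools and service agencies often choose a classifier by trading accuracy against a disparity between groups. The disparity is measured on historical records. After deployment, applicants who would be rejected have a reason to misreport, and the realized disparity may be quite different.

Estornell et al. (2021) found that misreporting can reverse the ranking of a fair classifier and its conventional counterpart. Their main theorem concerns thresholds on a single feature whose relation to both label and group is single-crossing. In that setting, some manipulation budget causes a reversal if and only if the fair classifier is more selective. Their multivariate results go in one direction only: they construct a cost that causes reversal, or give a sufficient condition for linear rules.

With several features, a fair classifier usually tilts or bends the decision boundary. It admits some applicants and excludes others, so neither acceptance region contains the other. We determine what decides reversal in this situation.

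**Summary of results:** All results cover positive rate (PR), true positive rate (TPR) and false positive rate (FPR).

We first show that a more selective threshold is reversed under every atomless distribution, and we find the exact condition under which a less selective one is safe (Theorem 1). The single-crossing theorem is a special case.

We then allow any dimension, any regular distribution, any strictly convex norm, and optimization over all measurable classifiers. Theorem 2 gives an exact test for reversal at almost every budget. For a small fairness weight, the test reduces to the sign of a correlation between the group signal in true and in reported features.

For elliptical groups we obtain a test that needs only truthful acceptance rates: a fair linear classifier is reversed if and only if it levels down. This holds at every fairness weight, and we identify exactly the elliptical families for which it is true (Theorem 3). For Gaussian groups we treat every norm (Theorem 4), and we prove the same test for unrestricted classifiers with a small fairness weight (Theorem 5).

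**Leveling down and fairness:** As the budget grows, the agents who remain rejected come mostly from the worse-off group. The comparison is therefore eventually decided by how that group is treated. For thresholds on one feature, accepting fewer people overall is the same as accepting fewer members of that group. With two features these notions separate. We exhibit an optimal fair classifier that accepts fewer people overall and is never reversed.

## 2 Related Work

Our work draws on strategic classification and on the structure of optimal fair classifiers.

The model of manipulation follows Hardt et al. (2016). Hu et al. (2019) and Milli et al. (2019) study its unequal effects on groups. Keswani and Celis (2022) and Diana et al. (2024) design classifiers that account for those effects. The closest work is Estornell et al. (2021), from which we take the question, the model, and the device of viewing manipulation as a shift of the classifier. Its conference version (Estornell et al., 2023) also considers costs that are monotone in the outcome probability, and again ties reversal to selectivity. Lv et al. (2026) propose to mitigate reversal by partly concealing the fairness constraint. To our knowledge, no earlier work gives a necessary and sufficient condition for a fixed norm cost in more than one dimension.

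The form of the optimal group-blind fair classifier in Lemma 1 is known (Menon and Williamson, 2018). So is the fact that fairness constraints can harm the group they are meant to help (Hu and Chen, 2020). We borrow the term *leveling down* from Mittelstadt et al. (2023), and use it in a narrower sense. Our proofs use total positivity (Karlin, 1968), a Gaussian deconvolution in the spirit of Kalai et al. (2010), and Gaussian isoperimetry (Borell, 1975).

## 3 Preliminaries

An agent has features $x$, a group $g\in\{0,1\}$ and a label $y\in\{0,1\}$. Let $E$ be the sure event for PR, the event $\{y=1\}$ for TPR, and $\{y=0\}$ for FPR. Write $\pi_g=\mathbb P(g\mid E)\in(0,1)$, and let $P_g$ be the law of $x$ given $E$ and group $g$. The rate of a classifier $f$ on group $g$ is $\mathcal M(f;g)=P_g(f=1)$.

Classifiers see only $x$ and are trained on truthful data. The conventional classifier $f_C$ maximizes accuracy. For a weight $\alpha\in(0,1)$, the fair classifier $f_F$ maximizes
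$$(1-\alpha)\,\mathbb P(f(x)=y)-\alpha\,|\mathcal M(f;1)-\mathcal M(f;0)|$$
over the same class.

An agent with budget $B$ may report any $x'$ with $c(x,x')\le B$. We identify $f$ with its closed acceptance region $A$. The agent is accepted exactly when $\beta_f(x):=\min_{x'\in A}c(x,x')\le B$. The signed disparity and the unfairness are
$$\Delta_f(B)=P_1(\beta_f\le B)-P_0(\beta_f\le B),\qquad U_f(B)=|\Delta_f(B)|.$$
Subscripts $C$ and $F$ refer to $f_C$ and $f_F$. Optimality gives $U_F(0)<U_C(0)$ unless $f_F$ is itself a most accurate classifier.

**Definition 1 (Reversal).** The set of reversal budgets is $\mathcal R=\{B>0:U_F(B)>U_C(B)\}$.

**Definition 2 (Leveling down).** The classifier $f_F$ *levels down* if $\min_g\mathcal M(f_F;g)<\min_g\mathcal M(f_C;g)$ on truthful data.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\|\cdot\|_*$ for the dual of a norm. Complete proofs of all statements appear in the Supplement.

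## 4 Classifiers on a Single Variable

Let $x\in[0,1]$, let $P_0,P_1$ be atomless, and consider rules $\mathbb I[x\ge\theta]$. Their truthful unfairness is $u(\theta)=|P_1(x\ge\theta)-P_0(x\ge\theta)|$.

Call a cost *monotone* if it is continuous, vanishes on the diagonal, and for $x\le x'$ is strictly decreasing in $x$ and strictly increasing in $x'$. Some such regularity is needed for a strict reversal, as the cost $\mathbb I[x\ne x']$ shows.

**Theorem 1.** *Let $\theta_C,\theta_F$ be thresholds with $u(\theta_F)<u(\theta_C)$.*

1. *If $\theta_F>\theta_C$, then $\mathcal R$ contains an interval of positive length for every monotone cost.*
2. *If $\theta_F<\theta_C$, then $\mathcal R=\emptyset$ for every monotone cost if and only if*
$$u(s)\le u(s')\quad\text{whenever } s\le\theta_F\text{ and }s\le s'\le\theta_C.\tag{1}$$

*Proof Sketch.* For part 1, choose the budget that moves $\theta_F$ to the leftmost maximizer of $u$ on $[0,\theta_F]$. For part 2, the pairs in (1) are, up to closure, the pairs to which a monotone cost can move $(\theta_F,\theta_C)$. ∎

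Single crossing makes $u$ unimodal, and unimodality implies (1). Indeed, $u(\theta_C)>u(\theta_F)\ge\min\{u(s),u(\theta_C)\}$ forces $u(s)<u(\theta_C)$, and then $u(s')\ge\min\{u(s),u(\theta_C)\}=u(s)$. This recovers Theorem 1 of Estornell et al. (2021), with no assumption on $\mathbb P(y=1\mid x)$.

## 5 Multivariate Classifiers

From now on $x\in\mathbb R^d$ and $c(x,x')=\|x'-x\|$ for a fixed norm.

### 5.1 Unrestricted classifiers

Suppose that $x$ has a positive density and that $\mathbb P(E\mid x)>0$. Let $p_g$ be the density of $P_g$ and put $m=\pi_0p_0+\pi_1p_1$. Define the *group signal* and the *accuracy gain*
$$r(x)=\frac{\mathbb P(g=1\mid x,E)-\pi_1}{\pi_0\pi_1},\qquad \chi(x)=\big(2\mathbb P(y=1\mid x)-1\big)\frac{\mathbb P(E)}{\mathbb P(E\mid x)}.$$
Then $rm=p_1-p_0$. A region $A$ has signed disparity $\int_A rm$ and accuracy $\mathbb P(y=0)+\int_A\chi m$. Put
$$t=\frac{\alpha}{1-\alpha},\qquad \chi_s=\chi-sr,\qquad A_s=\{\chi_s\ge0\}.$$

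**Definition 3 (Regular).** The distribution is *regular up to* $T>0$ if $\chi$ and $r$ are $C^1$, $\int_{A_0}rm>0$, and for some $c_0>0$ we have $\|\nabla\chi_s(x)\|_*\ge c_0$ whenever $s\in[0,T]$ and $|\chi_s(x)|\le c_0$.

The integral condition says that $f_C$ favors group 1. The gradient condition says that the decision boundaries are nondegenerate. If $\nabla r$ is bounded and the gradient condition holds at $s=0$, then it holds up to some $T>0$. No monotonicity, convexity or single crossing is assumed.

**Lemma 1.** *Suppose the distribution is regular up to $T\ge t$. Among all measurable classifiers, and uniquely up to null sets, $f_C$ accepts $A_0$ and $f_F$ accepts $A_\lambda$ for some $\lambda\in(0,t]$. For all small $\alpha$, $\lambda=t$.*

We always use these closed representatives. Let $\beta_s(x)$ be the distance from $x$ to $A_s$, and let $x'_s$ be the cheapest accepted report. Define $\Gamma_s$ on $(0,\infty)$ by
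$$\int_S\Gamma_s(B)\,dB=\mathbb E_{x\sim m}\left[\frac{r(x)\,r(x'_s)}{\|\nabla\chi_s(x'_s)\|_*}\;\mathbb I[\beta_s(x)\in S]\right]\quad\text{for Borel }S\subset(0,\infty).$$
Thus $\Gamma_s(B)$ is a weighted correlation between true and reported group signal, among agents who spend exactly $B$.

**Theorem 2.** *Let the norm be strictly convex and the distribution regular up to $T$. Then $\Gamma_s$ is well defined for $s\in[0,T]$, and the following hold.*

1. *For every $\alpha$ with $t\le T$ and almost every $B>0$,*
$$\Delta_F(B)=\Delta_C(B)-\int_0^\lambda\Gamma_s(B)\,ds.$$
*Hence $B\in\mathcal R$ if and only if the integral lies outside the closed interval with endpoints $0$ and $2\Delta_C(B)$.*

2. *For almost every $B>0$ with $\Delta_C(B)\Gamma_0(B)\ne0$, and all sufficiently small $\alpha$ (depending on $B$),*
$$B\in\mathcal R\iff\Delta_C(B)\,\Gamma_0(B)<0.$$

*Proof Sketch.* Raising $s$ changes the cost of acceptance for $x$ at the rate $r(x'_s)/\|\nabla\chi_s(x'_s)\|_*$. Each agent pushed over budget lowers the disparity in proportion to $r(x)$. ∎

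Where group 1 remains favored, reversal therefore means that the marginal manipulators come to resemble the other group, on weighted average. For a threshold on the line, $\Gamma_0(B)$ has the sign of $r(\theta_C-B)\,r(\theta_C)$. If $r$ crosses zero once, strictly and from below, this is negative for some $B$ exactly when the crossing lies below $\theta_C$. That is the sufficient condition in Theorem 2 of Estornell et al. (2021).

### 5.2 Linear classifiers

We next seek a test that covers all budgets at once. Call the groups *elliptical* if $P_g$ is the law of $\mu_g+\Sigma^{1/2}\xi$, where $\mu_0\ne\mu_1$, $\Sigma$ is positive definite, and $\xi$ is spherically symmetric. We assume that a coordinate $Z$ of $\xi$ has a positive continuous density $p$.

For a rule $\mathbb I[w^\top x\ge\theta]$ with $w\neq0$, let $\sigma=(w^\top\Sigma w)^{1/2}$ and define its *manipulability* $\kappa=\|w\|_*/\sigma$. Let $I=[a,b]$ be the interval whose endpoints are $z_g=(\theta-w^\top\mu_g)/\sigma$ for $g=0,1$. A budget $B$ lowers the effective threshold by $B\|w\|_*$, so group $g$ is rejected with probability $\mathbb P(Z<z_g-\kappa B)$. Therefore
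$$U_f(B)=\mathbb P(Z\in I_f-\kappa_fB),\qquad f_F\text{ levels down}\iff b_F>b_C.\tag{2}$$
If $U_F(0)=0$, then $U_F\equiv0$ and there is no reversal, so we exclude this case. The *Mahalanobis cost* $\|v\|=(v^\top\Sigma^{-1}v)^{1/2}$, which is the $\ell_2$ cost when $\Sigma$ is the identity, gives $\kappa=1$ for every rule.

**Lemma 2.** *Suppose $p$ is log-concave and $\mathbb Ee^{sZ}<\infty$ for all real $s$. Let $J,J'$ be bounded intervals of positive length with $\sup J\le\inf J'$. Then $Q(B)=\mathbb P(Z\in J'-B)/\mathbb P(Z\in J-B)$ is nondecreasing and tends to infinity as $B\to\infty$.*

**Theorem 3.** *Let the groups be elliptical and the cost Mahalanobis. Suppose $p$ is log-concave and $\mathbb Ee^{sZ}<\infty$ for all real $s$. Then any linear $f_C,f_F$ with $0<U_F(0)<U_C(0)$ satisfy*
$$\mathcal R\ne\emptyset\iff f_F\text{ levels down},$$
*and in that case $\mathcal R=(B^*,\infty)$ for some $B^*>0$. Conversely, if $d\ge2$ and this equivalence holds for all such pairs, then $p$ is log-concave and $\mathbb Ee^{sZ}<\infty$ for all real $s$.*

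*Proof Sketch.* Cancel $I_F\cap I_C$ in (2) and apply Lemma 2 to the two remaining pieces. For the converse, make those pieces very short. ∎

The two weight vectors may point in any directions. Under other norms they may also differ in manipulability, so that the two intervals move at different speeds.

**Lemma 3.** *Let $Z$ be standard normal, $\kappa_1>\kappa_2>0$, and let $I_1,I_2$ be compact intervals of positive length. For $B\in\mathbb R$ put $H(B)=\mathbb P(Z\in I_1-\kappa_1B)-\mathbb P(Z\in I_2-\kappa_2B)$. Then $H(B)<0$ for large $|B|$. If $H\ge0$ at two points, then $H>0$ strictly between them.*

Let $\ell_f$ and $\omega_f$ be the length and midpoint of $I_f$, and put $G_\ell(s)=\Phi(s+\ell/2)-\Phi(s-\ell/2)$.

**Theorem 4.** *Let $P_g=N(\mu_g,\Sigma)$, let the norm be arbitrary, and let $f_C,f_F$ be linear with $0<U_F(0)<U_C(0)$. Then $\mathcal R$ is an open interval, possibly empty.*

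1. *If $\kappa_F<\kappa_C$, then $\mathcal R=(B^*,\infty)$ for some $B^*>0$.*
2. *If $\kappa_F=\kappa_C$, then $\mathcal R$ has this form if $f_F$ levels down, and is empty otherwise.*
3. *If $\kappa_F>\kappa_C$, then $\mathcal R$ is bounded. Put $\rho=\kappa_C/\kappa_F$ and $\omega=\omega_C-\rho\,\omega_F$.*
   - *If $\ell_F\ge\ell_C$, then $\mathcal R\ne\emptyset$ if and only if $\omega_F>0$ and $(\ell_F,\omega)\ne(\ell_C,0)$.*
   - *If $\ell_F<\ell_C$, define $\psi(s)>|s|$ by $G_{\ell_C}(\psi(s))=G_{\ell_F}(s)$, and let $s^*$ minimize $\psi(s)-\rho s$ over $s\ge0$. Then $\mathcal R\ne\emptyset$ if and only if $|\omega|>\psi(s^*)-\rho s^*$ and $\omega_F>\operatorname{sign}(\omega)\,s^*$.*

*Proof Sketch.* By Lemma 3, the more manipulable rule is the less fair one on a single bounded interval of real $B$. Testing one point decides whether that interval is nonempty and on which side of zero it lies. ∎

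By part 1, a fair rule with any residual disparity is always reversed if it is harder to game than the conventional rule, however inclusive it is.

### 5.3 Unrestricted classifiers for Gaussian groups

The optimal fair classifier is generally curved even when $f_C$ is linear. For a small fairness weight, leveling down still decides reversal.

Let the groups be Gaussian with a common covariance, let the cost be Mahalanobis, and let the label probability depend on one linear score. After an affine change of variables, $x=(x_1,z)$, the cost is Euclidean, and
$$P_0=N(0,\mathrm{Id}),\qquad P_1=N((\delta,\nu),\mathrm{Id}),\qquad \mathbb P(y=1\mid x)=\eta(x_1).$$
Assume that $\delta>0$ and that $\eta:\mathbb R\to(0,1)$ is $C^1$ and nondecreasing, with $\eta(\theta)=1/2$ and $\eta'(\theta)>0$. Let
$$\bar r=\mathbb E_{z\sim N(0,\mathrm{Id})}\,r(\theta,z).$$
This is the mean group signal of the *disadvantaged* agents on the conventional decision boundary.

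**Theorem 5.** *Suppose $\bar r\ne0$, and let $f_C,f_F$ be optimal among all measurable classifiers. There is $\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0)$,*
$$\mathcal R\ne\emptyset\iff f_F\text{ levels down}\iff\bar r>0.$$

*Proof Sketch.* A first-order expansion handles bounded budgets. For large budgets, Gaussian isoperimetry shows that a truthful gain for group 0 survives manipulation. The Neyman–Pearson lemma then bounds the rate of group 1. ∎

This theorem separates leveling down from overall selectivity. Take PR and $\theta>\delta/2$, so that group 1 is overrepresented on the boundary. By (4) below, $f_F$ changes the overall acceptance rate by
$$-\frac{t}{\chi'(\theta)}\big(\varphi(\theta-\delta)-\varphi(\theta)\big)+o(t),$$
which is negative for small $t$, whatever $\nu$ is. If $\nu=0$, then $\bar r>0$ and reversal occurs. As $|\nu|\to\infty$, the log-likelihood ratio $\delta\theta-\delta^2/2+\nu^\top z-|\nu|^2/2$ tends to $-\infty$ in probability, so $\bar r\to-1/\pi_0$. For large $|\nu|$ and small $\alpha$, the optimal fair classifier therefore accepts fewer people and is not reversed at any budget.

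Theorem 5 makes no claim for large $\alpha$. There, unrestricted classifiers are covered only by Theorem 2(1), within its range of regularity.

## Supplement

### Proofs

**Proof (Theorem 1).** The function $u$ is continuous and $u(0)=0$. Let $T_B\theta=\min\{x\le\theta:c(x,\theta)\le B\}$, which is continuous in $B$. At budget $B$, the threshold $\theta$ accepts exactly $[T_B\theta,1]$ and has unfairness $u(T_B\theta)$.

*Part 1.* Let $s$ be the smallest maximizer of $u$ on $[0,\theta_F]$. Since $u(s)\ge u(\theta_C)>u(\theta_F)\ge0$, we have $0<s<\theta_F$ and $\theta_C>0$. Put $B=c(s,\theta_F)>0$, so that $T_B\theta_F=s$.

If $\theta_C\le s$, then $T_B\theta_C<\theta_C\le s$. If $\theta_C>s$, then $c(s,\theta_C)<B$, and again $T_B\theta_C<s$. Hence $u(T_B\theta_C)<u(T_B\theta_F)$. By continuity this persists near $B$.

*Part 2.* Monotonicity gives $T_B\theta_F\le\theta_F$ and $T_B\theta_F\le T_B\theta_C\le\theta_C$. Thus (1) excludes reversal.

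Conversely, suppose $u(s)>u(s')$ for a pair in (1). Then $0<s<s'$. Lowering both slightly, we may assume $s<\theta_F$ and $s'<\theta_C$. Choose a continuous, strictly increasing $\zeta$ with equal increments on $[s,\min(s',\theta_F)]$ and $[\max(s',\theta_F),\theta_C]$. Then
$$B:=\zeta(\theta_F)-\zeta(s)=\zeta(\theta_C)-\zeta(s').$$
For the cost $|\zeta(x')-\zeta(x)|$ we get $T_B\theta_F=s$ and $T_B\theta_C=s'$, so $B\in\mathcal R$. ∎

**Proof (Lemma 1).** Each set $\{\chi_s=0\}$ is a $C^1$ hypersurface or empty, hence null. This gives the claim about $f_C$, and shows that $D(s)=\int_{A_s}rm$ is continuous. Recall that $D(0)>0$.

If $D(t)\ge0$, which holds for small $t$, set $\lambda=t$. Otherwise choose $\lambda\in(0,t)$ with $D(\lambda)=0$. Up to a positive factor and an additive constant, the fair objective of a region $A$ is
$$\int_A\chi m-t\Big|\int_Arm\Big|\le\int_A\chi_\lambda m\le\int_{A_\lambda}\chi_\lambda m.$$
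Both inequalities are equalities for $A=A_\lambda$. The second is strict unless $A=A_\lambda$ up to a null set. ∎

**Proof (Theorem 2).** Expectations are over $x\sim m$. Put $K=1/(\pi_0\pi_1)$, so that $|r|\le K$, and put $L=2K/c_0$. Write $\Delta_s(B)=\mathbb E\big[r\,\mathbb I[\beta_s\le B]\big]$. By Lemma 1, $\Delta_C=\Delta_0$ and $\Delta_F=\Delta_\lambda$.

*Step 1: $|\beta_s-\beta_{s'}|\le L|s-s'|$.* We use a standard penalization argument. Suppose $K|s-s'|\le c_0$ and $x\in A_{s'}\setminus A_s$. Then $-K|s-s'|\le\chi_s(x)<0$. The continuous function
$$z\mapsto\min\{\chi_s(z),0\}-\tfrac{c_0}{2}\|z-x\|$$
tends to $-\infty$ at infinity, so it has a maximizer $z$, with value at least $\chi_s(x)$.

If $\chi_s(z)<0$, then $|\chi_s(z)|\le c_0$. Hence $\|\nabla\chi_s(z)\|_*\ge c_0$, and a short step in the steepest direction increases the function, a contradiction. Therefore $z\in A_s$ and $\|z-x\|\le L|s-s'|$. Chaining such steps shows that every $A_s$ is nonempty and proves the bound.

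*Step 2: $\Gamma_s$ is well defined.* The function $\beta_s$ is 1-Lipschitz in $x$, hence differentiable almost everywhere, with $\|\nabla\beta_s\|_*\le1$. Take a point of differentiability $x\notin A_s$, a nearest point $x'\in A_s$, and $e=(x'-x)/\beta_s(x)$. Along the segment to $x'$, $\beta_s$ decreases at unit rate, so $-\nabla\beta_s(x)^\top e=1$. By strict convexity only one unit vector can satisfy this. Thus $x'$ is unique, and $\nabla\beta_s(x)\ne0$.

By the coarea formula, the gradient of a Lipschitz function vanishes almost everywhere on the preimage of a null set (Evans and Gariepy, 1992). The law of $\beta_s$ is therefore absolutely continuous on $(0,\infty)$. Since
$$V_s(x):=r(x'_s)/\|\nabla\chi_s(x'_s)\|_*$$
satisfies $|V_s|\le L$, the density $\Gamma_s$ exists.

*Step 3: for $s<T$ and $x$ as in Step 2, the right derivative of $\beta_s(x)$ in $s$ is $V_s(x)$.* Let $n=\|\nabla\chi_s(x')\|_*$. On the ball of radius $\beta_s(x)$ about $x$, the function $\chi_s$ attains its maximum, zero, at $x'$. First-order optimality gives $\nabla\chi_s(x')^\top e=n$.

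If $a>V_s(x)$, then as $\varepsilon\downarrow0$,
$$\chi_{s+\varepsilon}(x'+\varepsilon ae)=\varepsilon\big(an-r(x')\big)+o(\varepsilon)>0.$$
Hence $\beta_{s+\varepsilon}(x)\le\beta_s(x)+\varepsilon a$ for small $\varepsilon$.

Now let $a<V_s(x)$. Let $x_\varepsilon$ be a nearest point of $A_{s+\varepsilon}$, and let $e_\varepsilon$ be the unit vector from $x$ toward it. By Step 1, every limit point of $x_\varepsilon$ is a nearest point of $A_s$. Thus $x_\varepsilon\to x'$ and $e_\varepsilon\to e$. Since $\chi_s(x_\varepsilon)\ge\varepsilon r(x_\varepsilon)$,
$$\chi_s(x_\varepsilon-\varepsilon ae_\varepsilon)\ge\varepsilon\big(r(x')-an\big)-o(\varepsilon)>0.$$
Hence $\beta_s(x)\le\beta_{s+\varepsilon}(x)-\varepsilon a$ for small $\varepsilon$. The two bounds prove the claim.

*Step 4: part 1.* Let $k$ be continuous with compact support in $(0,\infty)$. Then
$$\int k(B)\Delta_s(B)\,dB=\mathbb E\Big[r(x)\int_{\beta_s(x)}^\infty k(B)\,dB\Big].$$
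By Step 1 this is Lipschitz in $s$. By Step 3 and dominated convergence, its right derivative is $-\mathbb E[rV_s\,k(\beta_s)]=-\int k\Gamma_s$.

As a limit of difference quotients, $V_s(x)$ has a jointly measurable version. We may therefore take $\Gamma$ jointly measurable, as the density of the finite signed measure $\Gamma_s(B)\,dB\,ds$. Integrating over $s\in[0,\lambda]$ and applying Fubini's theorem gives
$$\int k(B)\Big(\Delta_\lambda(B)-\Delta_0(B)+\int_0^\lambda\Gamma_s(B)\,ds\Big)dB=0.$$
Since $k$ is arbitrary, the formula follows. For real numbers, $|\Delta-G|>|\Delta|$ exactly when $G(G-2\Delta)>0$, which is the stated test.

*Step 5: part 2.* It suffices to show that, for almost every $B>0$,
$$\Delta_t(B)=\Delta_0(B)-t\,\Gamma_0(B)+o(t)\qquad(t\downarrow0).\tag{3}$$
Write $\beta=\beta_0$ and $V=V_0$, and let $R$ be the positive or the negative part of $r$. For $S\subset\{\beta>0\}$, let $q_S$ and $\gamma_S$ be the densities of the measures $\mathbb E[R\,\mathbb I_S\,\mathbb I[\beta\in\cdot]]$ and $\mathbb E[RV\,\mathbb I_S\,\mathbb I[\beta\in\cdot]]$. We omit the subscript when $S=\{\beta>0\}$.

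For rational $\varepsilon>0$ and an integer $i\ge1/T$, define
$$N=\{\beta>0:\ |\beta_t-\beta-tV|>\varepsilon t\text{ for some }t\le1/i\},\qquad S_j=\{\beta>0,\ j\varepsilon\le V<(j+1)\varepsilon\}\setminus N.$$
These sets are measurable by continuity in $t$, and only finitely many $S_j$ are nonempty. By Step 3, $N$ decreases to a null set as $i\to\infty$, so $q_N\to0$ almost everywhere. Also, almost everywhere, the densities add over this partition, $|\gamma_N|\le Lq_N$, and $j\varepsilon q_{S_j}\le\gamma_{S_j}\le(j+1)\varepsilon q_{S_j}$. Fix $B>0$ at which these countably many facts hold and which is a Lebesgue point of all the densities.

Consider
$$t^{-1}\,\mathbb E\big[R\,(\mathbb I[\beta\le B]-\mathbb I[\beta_t\le B])\big].$$
On $S_j$ we have $(j-1)\varepsilon t\le\beta_t-\beta\le(j+2)\varepsilon t$ for $t\le1/i$. The limit points of the contribution of $S_j$ thus lie between $(j-1)\varepsilon q_{S_j}(B)$ and $(j+2)\varepsilon q_{S_j}(B)$, hence within $2\varepsilon q_{S_j}(B)$ of $\gamma_{S_j}(B)$. By Step 1, the contribution of $N$ is asymptotically at most $2Lq_N(B)$ in absolute value. The set $\{\beta=0\}$ contributes nothing once $Lt\le B$.

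Every limit point is therefore within $2\varepsilon q(B)+3Lq_N(B)$ of $\gamma(B)$. Let $i\to\infty$ and then $\varepsilon\to0$. Subtracting the results for the two choices of $R$ gives (3). ∎

**Proof (Lemma 2).** For $s\le s'$ and $B<B'$, log-concavity gives
$$p(s'-B')\,p(s-B)\ge p(s'-B)\,p(s-B').$$
Integrating over $s\in J$ and $s'\in J'$ gives $Q(B')\ge Q(B)$.

Let $\Lambda\in(0,\infty]$ be the limiting slope of $\log p$ at $-\infty$. If $\Lambda<\infty$, then $p(z)\ge p(0)e^{\Lambda z}$ for $z<0$, so $\mathbb Ee^{-\Lambda Z}=\infty$. Hence $\Lambda=\infty$. For any $M>0$ and all large $B$, we then have $p(s'-B)\ge e^{M(s'-s)}p(s-B)$ on $J\times J'$. Keeping only the right half of $J'$ gives
$$Q(B)\ge\frac{|J'|}{2|J|}\,e^{M|J'|/2}.$$
Since $M$ is arbitrary, $Q(B)\to\infty$. ∎

**Proof (Theorem 3).** The hypothesis $0<U_F(0)<U_C(0)$ implies that both intervals have positive length and that $I_C\not\subset I_F$.

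Suppose $b_F>b_C$. Then $a_F>a_C$, and Lemma 2 applies to $J=I_C\setminus I_F$ and $J'=I_F\setminus I_C$. By (2), $B\in\mathcal R$ exactly when $Q(B)>1$. The function $Q$ is continuous, nondecreasing and unbounded, and $Q(0)<1$. Thus $\mathcal R=(B^*,\infty)$ with $B^*>0$.

Suppose $b_F\le b_C$. If $a_F\ge a_C$, then $I_F\subset I_C$ and $\mathcal R=\emptyset$. Otherwise $b_F<b_C$, and Lemma 2 applies to $J=I_F\setminus I_C$ and $J'=I_C\setminus I_F$. Now $Q(B)\ge Q(0)>1$, so again $\mathcal R=\emptyset$.

For the converse, let $D=\|\mu_1-\mu_0\|$. Since $d\ge2$, rotating $w$ and shifting $\theta$ produces every interval of length at most $D$.

Fix $s<s'<s+D$ and $0<k<p(s')/p(s)$. Take $I_F=[s-k\varepsilon,s']$ and $I_C=[s,s'+\varepsilon]$. For each $B\geq 0$,
$$U_C(B)-U_F(B)=\varepsilon\big(p(s'-B)-k\,p(s-B)\big)+o(\varepsilon).$$
For small $\varepsilon$, this pair satisfies $0<U_F(0)<U_C(0)$ and does not level down. It therefore has no reversal, so $p(s'-B)\ge k\,p(s-B)$. Let $k\uparrow p(s')/p(s)$ and take $B=s'-s$. This gives $p(s)^2\ge p(s')\,p(2s-s')$. Thus $\log p$ is continuous and locally midpoint concave, hence concave.

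Suppose its limiting slope $\Lambda$ at $-\infty$ is finite. Choose $k>e^{\Lambda D}$ and $0<\varepsilon\le D/(2k+2)$. Take $I_C=[-k\varepsilon,D/2]$ and $I_F=[0,D/2+\varepsilon]$. We have $p(z')\le e^{\Lambda D}p(z)$ whenever $0\le z'-z\le D$. Hence, for all $B\ge0$,
$$\mathbb P\big(Z\in(I_F\setminus I_C)-B\big)\le\frac{e^{\Lambda D}}{k}\,\mathbb P\big(Z\in(I_C\setminus I_F)-B\big).$$
So $0<U_F(B)<U_C(B)$ for all $B\ge0$, although $f_F$ levels down. This is a contradiction. Therefore $\Lambda=\infty$, and by symmetry of $p$ all exponential moments are finite. ∎

**Proof (Lemma 3).** As $|B|\to\infty$, $\log\mathbb P(Z\in I_j-\kappa_jB)\sim-\kappa_j^2B^2/2$. This proves the first claim.

Write $I_1/\kappa_1=[y_1,y_2]$ and $\varsigma=(\kappa_2^{-2}-\kappa_1^{-2})^{1/2}$, and put
$$k(y)=\mathbb I[y_1\le y\le y_2]-\mathbb P(y+\varsigma Z\in I_2/\kappa_2).$$
Then $k$ is positive on $[y_1,y_2]$ and negative elsewhere. Adding independent Gaussians shows that $H(B)=\mathbb E\,k(B+Z/\kappa_1)$. So $H(B)$ has the sign of
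$$\tilde H(B)=\int k(y)\,e^{-\kappa_1^2y^2/2}\,e^{\kappa_1^2By}\,dy.$$

Take $B_1<B_2<B_3$, and put $a=\kappa_1^2(B_2-B_1)$ and $b=\kappa_1^2(B_3-B_2)$. Choose $c_1,c_3$ so that $q(y)=1-c_1e^{-ay}-c_3e^{by}$ vanishes at $y_1$ and $y_2$. Explicitly,
$$(c_1,c_3)=\frac{\big(e^{by_2}-e^{by_1},\ e^{-ay_1}-e^{-ay_2}\big)}{e^{by_2-ay_1}-e^{by_1-ay_2}},$$
and both are positive. Thus $q$ is strictly concave, and it has the sign of $k$ except at $y_1,y_2$. Consequently
$$\tilde H(B_2)-c_1\tilde H(B_1)-c_3\tilde H(B_3)=\int k(y)q(y)\,e^{-\kappa_1^2y^2/2+\kappa_1^2B_2y}\,dy>0.$$
This proves the second claim. ∎

**Proof (Theorem 4).** In case 1, Lemma 3 shows that $\{B\in\mathbb R:U_C(B)\ge U_F(B)\}$ is a compact interval, where (2) defines $U$ for negative $B$. Its interior contains $0$, which gives the claim. Case 2 follows from the proof of Theorem 3 after rescaling $B$.

In case 3, Lemma 3 shows that $W=\{B\in\mathbb R:U_F(B)>U_C(B)\}$ is a bounded open interval, possibly empty. It does not contain $0$. If $W$ is nonempty, then $\mathcal R=W$ or $\mathcal R=\emptyset$ according to the sign of any one of its points. With $s=\omega_F-\kappa_FB$,
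$$B\in W\iff G_{\ell_F}(s)>G_{\ell_C}(\omega+\rho s).$$
The function $G_\ell(s)$ is even in $s$, strictly decreasing in $|s|$, and strictly increasing in $\ell$.

Suppose $\ell_F\ge\ell_C$. If $(\ell_F,\omega)=(\ell_C,0)$, then $W=\emptyset$ because $\rho<1$. Otherwise $s=0$ gives the point $\omega_F/\kappa_F\in W$.

Suppose $\ell_F<\ell_C$. Then $\psi$ is even and continuous, with $\psi(s)>|s|$. So $\psi(s)-\rho s$ attains a positive minimum on $[0,\infty)$. The condition for $B\in W$ becomes $|\omega+\rho s|>\psi(s)$. Any solution forces $|\omega|>\psi(|s|)-\rho|s|\ge\psi(s^*)-\rho s^*$. Conversely, if $|\omega|>\psi(s^*)-\rho s^*$, then $s=\operatorname{sign}(\omega)s^*$ is a solution. The corresponding budget is positive exactly when $\omega_F>\operatorname{sign}(\omega)s^*$. ∎

**Proof (Theorem 5).** We use two classical facts about $P_0=N(0,\mathrm{Id})$. Let $S$ be closed, and let $S^B$ be its closed Euclidean $B$-neighborhood.

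- Gaussian isoperimetry (Borell, 1975): $\Phi^{-1}(P_0(S^B))\ge\Phi^{-1}(P_0(S))+B$.
- The Neyman–Pearson lemma: $P_0(S-(\delta,0))\le\Phi\big(\Phi^{-1}(P_0(S))+\delta\big)$.

*Step 1: the fair boundary.* For each of the three metrics, $\chi$ is a nondecreasing $C^1$ function of $x_1$, with $\chi(\theta)=0$ and $\chi'(\theta)>0$. The posterior of group 1 is logistic in $\delta x_1+\nu^\top z$. So $r$ is increasing in that quantity, and $r$ and $\nabla r$ are bounded. The distribution is thus regular up to some $T>0$, and $f_F$ accepts $A_t$ for small $t$.

For a suitable constant $C$ and small $t$, $\chi_t$ has the sign of $x_1-\theta$ when $|x_1-\theta|\ge Ct$. It is strictly increasing in $x_1$ when $|x_1-\theta|\le Ct$. Hence $A_t=\{x_1\ge\tau(z)\}$, where $\chi(\tau(z))=t\,r(\tau(z),z)$ and $|\tau-\theta|\le Ct$. By implicit differentiation, $\tau$ is $Ct$-Lipschitz after enlarging $C$. Uniformly in $z$,
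$$\tau(z)=\theta+t\,v(z)+o(t),\qquad v(z)=r(\theta,z)/\chi'(\theta).\tag{4}$$

*Step 2: expansion.* We have $A_t^B=\{x_1\ge\tau^B(z)\}$, where
$$\tau^B(z)=\min_{|h|\le B}\Big(\tau(z+h)-\sqrt{B^2-|h|^2}\Big).$$
The bounds on $\tau$ and the Cauchy–Schwarz inequality give
$$|\tau^B-(\theta-B)|\le Ct,\qquad\tau-B\sqrt{1+C^2t^2}\le\tau^B\le\tau-B.$$
Group $g$ is rejected with probability $\mathbb E_{P_g}\Phi(\tau^B(z)-g\delta)$. When $2Ct\le\delta$, the first bound shows that $\Delta_F(B)\ge0$ for every $B\ge0$. So group 0 is the worse-off group throughout, and $U_F=\Delta_F$.

Let $v_g=\mathbb E_{P_g}v(z)$, so that $v_0=\bar r/\chi'(\theta)$. By (4), $P_0(A_t)-P_0(A_0)=-t\varphi(\theta)v_0+o(t)$. For small $t$, therefore, $f_F$ levels down exactly when $\bar r>0$. The second bound and (4) give, uniformly for $B$ in bounded sets,
$$U_F(B)-U_C(B)=t\,\Psi(B)+o(t),\qquad\Psi(B)=\varphi(\theta-B-\delta)\Big(v_0\,e^{\delta(B-\theta)+\delta^2/2}-v_1\Big).$$
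If $\bar r>0$, then $\Psi(B)>0$ for some fixed large $B$. That budget lies in $\mathcal R$ for all small $t$.

*Step 3: $\bar r<0$ and bounded budgets.* Since $r(\theta,\cdot)$ is not identically zero,
$$\Psi(0)=\int v(z)\,(p_0-p_1)(\theta,z)\,dz=-\frac1{\chi'(\theta)}\int r(\theta,z)^2\,m(\theta,z)\,dz<0.$$
Because $v_0<0$, the bracket in $\Psi$ is decreasing in $B$, so $\Psi<0$ on $[0,\infty)$. Put $B_0=\max\{0,\theta-\delta/2\}$. By uniformity, $[0,B_0]$ contains no reversal budget when $t$ is small.

*Step 4: $\bar r<0$ and $B\ge B_0$.* Take $t$ small enough that $P_0(A_t)\ge P_0(A_0)=\Phi(-\theta)$. This choice does not depend on $B$. Let $S=A_t^B$ and $q=\Phi^{-1}(P_0(S))$. Isoperimetry gives
$$q\ge B-\theta\ge-\delta/2.$$
Subtracting $(0,\nu)$ from $x$ leaves $\chi$ unchanged and does not increase $r$. Hence $A_t-(0,\nu)\subset A_t$, and so $S-(0,\nu)\subset S$. By the Neyman–Pearson lemma,
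$$P_1(S)=P_0(S-(\delta,\nu))\le P_0(S-(\delta,0))\le\Phi(q+\delta).$$
The function $q\mapsto\Phi(q+\delta)-\Phi(q)$ decreases on $[-\delta/2,\infty)$. Therefore
$$U_F(B)\le\Phi(q+\delta)-\Phi(q)\le\Phi(B-\theta+\delta)-\Phi(B-\theta)=U_C(B).$$
Together with Step 3, this shows that $\mathcal R=\emptyset$ for all small $\alpha$ when $\bar r<0$. ∎
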